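\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Structurally stable phase portraits of convergent oligopoly systems,
classified by means of convex geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ firms whose outputs obey a smooth system $\dot q_i=q_ig_i(q)$.
We assume that total output falls when it is large, and that every group of
firms converges to its own equilibrium from all positive initial outputs.
Structural stability is understood with respect to conjugacies which respect the
faces of the orthant and preserve time near the attractor. We prove that such a
system is structurally stable exactly when its critical points are hyperbolic
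and the firms are substitutes: a firm driven out by some rivals is also driven
out by every larger set of rivals. The structurally stable phase portraits are
in one-to-one correspondence with the isomorphism classes of convex geometries
on $n$ points. The Cournot oligopoly with linear demand and convex quadratic
costs satisfies our assumptions at all speeds of adjustment, and it is
structurally stable outside explicit hypersurfaces of parameters. It has exactly
six structurally stable portraits for three firms and $2^{(2+o(1))n^2}$ for $n$
firms. Each of them is conjugate to a system solvable by quadratures.
\end{abstract}

\maketitle

\section{Introduction}

The Cournot equilibrium tells us which firms stay in a market and how much they
produce. A dynamical model tells us more. When every firm changes its output at
a relative rate proportional to its marginal profit, a market can spend a long
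time near a monopoly, move on to a duopoly, and only then approach its final
state. All such histories together form the phase portrait. Demand, costs and
speeds of adjustment are never known exactly, so it matters whether the portrait
survives small errors and which data determine it.

Krawiec, Stachowiak and Szyd{\l}owski \cite{KSS} set out to describe this
portrait for three firms with linear demand and quadratic costs. They found the
critical points, and first integrals for special parameters. They also concluded
that the generic system is structurally stable, since its critical points are
saddles and nodes. This reason is not sufficient. The faces of the orthant are
invariant, so they can carry saddle connections which are not transversal and
which no perturbation of the profits removes.

We address two problems, for any number of firms and nonlinear profits. Our
standing assumptions are that total output falls when it is large and that each
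group of firms has a globally attracting equilibrium. The first problem is to
decide when the system is structurally stable, under conjugacies that respect
the faces and preserve time near the attractor. Theorem~\ref{t:stab} shows that
this happens exactly when the critical points are hyperbolic and the firms are
substitutes, which means that additional rivals never rescue a firm.

The second problem is to list the structurally stable portraits. Assign to each
group of firms the larger group obtained by adding all firms that cannot enter
against it. In a structurally stable system this operation is a convex geometry,
a finite abstraction of the convex hull \cite{EJ}, and the surviving firms are
the extreme points. Theorem~\ref{t:class}, our main result, states that this
geometry determines the flow up to conjugacy and that every convex geometry
occurs. Both theorems apply to all Lotka--Volterra systems with a
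Volterra--Lyapunov stable matrix.

Portraits of planar Lotka--Volterra and replicator systems were classified in
\cite{ECZ,Bomze,SV}. Competitive systems of three species were divided into
classes by their nullclines in \cite{MLZ}. In arbitrary dimension the closest
results concern the graph of connections between equilibria. Hofbauer and
Schreiber \cite{HS} introduced the invasion graph. Almaraz et al.\ \cite{AKLS}
proved that for hyperbolic Volterra--Lyapunov stable systems it is the graph of
connections and persists under perturbation. They also showed by example that
such systems need not be Morse--Smale. Cycles in these graphs are studied in
\cite{BKLM}. We determine which systems are Morse--Smale, and we classify their
flows up to homeomorphism. The link between path-independent choice \cite{Plott}
and convex geometries is due to Koshevoy \cite{Kosh}. To our knowledge its role
in structural stability is new.

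Finally we return to the Cournot market with one product, falling demand and
convex costs. Under the standing assumptions, hyperbolicity there implies
transversality (Theorem~\ref{t:cournot}), as it does for the tridiagonal systems
of Fusco and Oliva \cite{FO}. This proves the assertion of \cite{KSS}, for every
$n$. For their model we list the structurally stable portraits of three firms
and count those of $n$ firms (Theorems~\ref{t:three} and~\ref{t:count}).

\section{The oligopoly model}

\subsection{General model}

Let $N=\{1,\dots,n\}$ be the set of firms, $q\in P=[0,\infty)^n$ the vector of
outputs and $Q=\sum_iq_i$. Put $\supp q=\{i:q_i\ne0\}$. For $A\subseteq N$ let
$\R^A=\{q\in\R^n:\supp q\subseteq A\}$ and $P_A=P\cap\R^A$, and let $q_A$ be the
projection of $q$ to $\R^A$. We abbreviate $A\cup\{j\}$ to $A\cup j$.

Firm $i$ has profit $\Pi_i$, marginal profit $m_i=\partial\Pi_i/\partial q_i$
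and speed of adjustment $\alpha_i>0$. The outputs obey
\begin{equation}\label{sys}
\dot q_i=X_i(q)=q_ig_i(q),\qquad g_i=\alpha_im_i,\qquad i\in N .
\end{equation}
By a \emph{system} we mean a map $g$, of class $C^\infty$ near $P$, such that
for some $R>0$
\begin{equation}\label{diss}
\dot Q=\sum_iq_ig_i(q)<0\qquad\text{whenever } q\in P,\ Q\ge R .
\end{equation}
The flow is denoted by $\phi_t$. It preserves supports. Every trajectory enters
the simplex $\Delta=\{q\in P:Q\le R\}$ and stays there. The \emph{attractor} is
the union of all trajectories bounded in both directions of time. It is a
compact subset of $\{Q<R\}$.

A system is \emph{convergent} if for every $A\subseteq N$ there is a critical
point $E^A$ to which all trajectories with support $A$ tend as $t\to\infty$. The
set of \emph{survivors} of $A$ is then $S(A)=\supp E^A\subseteq A$. The firms
are \emph{substitutes} if
\begin{equation}\label{subst}
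A\subseteq B\quad\Longrightarrow\quad S(B)\cap A\subseteq S(A).
\end{equation}
We call a system \emph{regular} if it is convergent, all its critical points in
$P$ are hyperbolic, and \eqref{subst} holds.

\subsection{Firms with a homogeneous product}

Let $p$ be the inverse demand and $C_i$ the cost of firm $i$. We speak of a
\emph{Cournot system} when these functions are smooth and
\begin{equation}\label{cournot}
\begin{gathered}
m_i=p(Q)+q_ip'(Q)-C_i'(q_i),\\
p'<0,\qquad C_i''\ge0,\qquad p(R)<\min_iC_i'(0).
\end{gathered}
\end{equation}
All $m_i$ are negative for $Q\ge R$, so \eqref{diss} holds.

\subsection{Linear demand with quadratic cost functions}

The model of \cite{KSS} has $p=a-bQ$ and $C_i=c_i+d_iq_i+e_iq_i^2$. We take
$b>0$, $a>d_i>0$ and $e_i\ge0$, so that linear costs are included. With
$a_i=a-d_i$ it reads
\begin{equation}\label{lin}
\dot q_i=\alpha_iq_i\,[\,a_i-bQ-(b+2e_i)q_i\,].
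\end{equation}
We put $w_i=b/(b+2e_i)$. All values $a_i>0$ and $0<w_i\le1$ can occur.

\section{Analysis of the model's dynamics}

\subsection{Comparison of phase portraits}\label{s:compare}

Two systems are \emph{equivalent} if a homeomorphism $H$ of $P$ carries the
oriented trajectories of one onto those of the other. Such a map carries
attractor onto attractor. They are \emph{conjugate} if, in addition,
\begin{itemize}
\item $\supp H(q)=\pi(\supp q)$ for a fixed permutation $\pi$ of $N$, and
\item $H(\phi_tq)=\phi'_tH(q)$ for all $t\ge0$ and all $q$ in a neighbourhood of
the attractor.
\end{itemize}
A system is \emph{structurally stable} if it is conjugate to every system that
satisfies \eqref{diss} with the same $R$ and is sufficiently $C^1$-close to it
on $\Delta$. It is \emph{Morse--Smale} (without periodic orbits) if its critical
points are hyperbolic, every bounded half-trajectory tends to one of them, and
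stable and unstable manifolds are transversal in $\R^n$ at all their common
points in $P$.

The behaviour outside $\Delta$ plays no role. A trajectory that meets
$\{Q\ge R\}$ crosses each level $Q=r\ge R$ exactly once. Hence two systems that
satisfy \eqref{diss} and agree on $\Delta$ are conjugate: take the identity on
$\Delta$ and extend it along trajectories, preserving $Q$. In particular, by
interpolating between $g$ and $(-1,\dots,-1)$ outside $\Delta$, we may always
assume that
\begin{equation}\label{far}
g=(-1,\dots,-1)\qquad\text{for all large }Q .
\end{equation}

\subsection{Critical points and invariant submanifolds}\label{s:crit}

At a critical point $E$ with support $S$ the Jacobian of $X$ is block
triangular. Its eigenvalues are those of the restriction to $\R^S$ together with
the numbers $g_j(E)$, $j\notin S$.

In this subsection the system is convergent and its critical points are
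hyperbolic. Define
\[
\tau(A)=\{j\in N: g_j(E^A)\le0\}.
\]
The point $E^A$ attracts an open subset of $\R^A$, so it is a sink of the
restriction to $\R^A$. Hence $A\subseteq\tau(A)$, and the stable manifold of
$E^A$ is an open subset of $\R^{\tau(A)}$. The firms in $\tau(A)\setminus A$ are
those that cannot enter against $A$.

If $S(A)\subseteq B\subseteq\tau(A)$, this stable manifold contains points with
support $B$, so $E^B=E^A$. In particular $E^{\tau(A)}=E^A$. Since also
$S(B)\subseteq B\subseteq\tau(B)$, we obtain
\begin{equation}\label{star}
E^B=E^A\iff\tau(B)=\tau(A)\iff S(A)\subseteq B\subseteq\tau(A).
\end{equation}
Call $K$ \emph{closed} if $\tau(K)=K$. A critical point with support $S$ is
necessarily $E^S$. Thus $K\mapsto E^K$ is a bijection from the closed sets onto
the critical points.

For $j\notin A$ we have
\begin{equation}\label{entry}
j\in\tau(A)\iff j\notin S(A\cup j),
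\end{equation}
because by \eqref{star} both sides say that $E^{A\cup j}=E^A$. Consequently
\eqref{subst} is equivalent to
\begin{equation}\label{mono}
A\subseteq B\quad\Longrightarrow\quad\tau(A)\subseteq\tau(B).
\end{equation}

A \emph{closure operator} on $N$ is a map $\tau$ that satisfies \eqref{mono} and
$A\subseteq\tau(A)=\tau(\tau(A))$. Intersections of its closed sets are closed.
It is a \emph{convex geometry} if for each closed $K$ there is a least set
$S(K)$, under inclusion, with closure $K$. This is one of the equivalent
definitions in \cite{EJ}, except that we do not require $\emptyset$ to be
closed. Two geometries are isomorphic if they differ by a permutation of $N$. By
\eqref{star} and \eqref{mono}, the operator $\tau$ of a regular system is a
convex geometry.

\subsection{Lyapunov function}

The following sufficient condition for convergence is classical
\cite{Rosen,Goh,TA}. We include its short proof.

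\begin{lem}\label{l:lyap}
Let the symmetric part of $Dm$ be negative definite on $\Delta$. Then the system
is convergent, and $E^A$ is the unique point $z\in P_A$ with
\begin{equation}\label{kkt}
m_i(z)\le0,\qquad z_im_i(z)=0\qquad(i\in A).
\end{equation}
It is hyperbolic if and only if $m_j(E^A)\ne0$ for all $j\notin S(A)$.
\end{lem}

\begin{proof}
Apply Brouwer's theorem to $q\mapsto q+g(q)$ followed by the nearest point
projection onto $\Delta\cap P_A$. This gives $z$ with
$\langle g(z),q-z\rangle\le0$ for all $q\in\Delta\cap P_A$. Taking $q=0$ and
using \eqref{diss} we get $Q(z)<R$. Hence \eqref{kkt} holds.

Any solution $z$ of \eqref{kkt} is a critical point and lies in $\Delta$. Along
a trajectory in $\Delta$ with support $A$, the function
$V=\sum_{i\in A}\alpha_i^{-1}(q_i-z_i\log q_i)$ is bounded below, and for some
$\mu>0$
\[
\dot V=\langle m(q),q-z\rangle\le\langle m(q)-m(z),q-z\rangle\le-\mu|q-z|^2 .
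\]
Since $\dot q$ is bounded, $q(t)\to z$. Finally, the form
$\sum_{i\in S(A)}\xi_i^2/(\alpha_iz_i)$ strictly decreases under the linearized
flow on $\R^{S(A)}$. This gives the last statement.
\end{proof}

The lemma covers $g=f+\beta q$ whenever $\beta$ is Volterra--Lyapunov stable,
that is, $\Gamma\beta+\beta^T\Gamma$ is negative definite for a positive
diagonal matrix $\Gamma$. In the coordinates $\Gamma q$ both its hypothesis and
\eqref{diss} hold.

\section{The structural stability analysis}

\begin{thm}\label{t:stab}
For a convergent system the following are equivalent:
\begin{enumerate}
\item[(a)] it is structurally stable;
\item[(b)] it is Morse--Smale;
\item[(c)] its critical points are hyperbolic and the firms are substitutes.
\end{enumerate}
\end{thm}

We first show that (a) and (b) fail when (c) does. The converse implications are
proved in Sections~\ref{s:regular} and~\ref{s:conj}.

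\subsection{The case of a non-hyperbolic critical point}\label{s:nonhyp}

Here (b) fails by definition. A convergent system has finitely many critical
points and no periodic orbit. Let $E$ be non-hyperbolic, with support $S$.

Suppose that the restriction to $\R^S$ is not hyperbolic. Replace the components
$X_i$, $i\in S$, by their linear parts in a small neighbourhood of $E$, using a
cut-off function. This is a $C^1$-small change of $g_i=X_i/q_i$. It creates a
segment of critical points or a periodic orbit.

Otherwise $g_j(E)=0$ for some $j\notin S$. By the implicit function theorem
there are points $z$ arbitrarily near $E$, with support $S\cup j$, such that
$g_i(z)=0$ for $i\in S$. Fix a bump function $\chi$, equal to $1$ near $E$ and
to $0$ at all other critical points and outside $\Delta$. Replacing $g_j$ by
$g_j-g_j(z)\chi$ adds the critical point $z$ and removes none.

In both cases there are arbitrarily close systems which are not even equivalent
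to $g$.

\subsection{The case of firms which are not substitutes}\label{s:modulus}

Now let the critical points be hyperbolic and let \eqref{mono} fail. We claim
that there are a support $S$ of a critical point and a firm $k\notin\tau(S)$
with $\tau(S)\not\subseteq\tau(S\cup k)$.

Assume the contrary and let $A\subseteq B$. Consider the supports $S\subseteq B$
of critical points with $\tau(S)\supseteq\tau(A)$. The set $S(A)$ is one of
them. Choose one with $\tau(S)$ maximal. If there were
$k\in B\setminus\tau(S)$, the support of $E^{S\cup k}$ would contradict
maximality. So $S\subseteq B\subseteq\tau(S)$, and
$\tau(B)=\tau(S)\supseteq\tau(A)$. Thus \eqref{mono} would hold, which proves
the claim.

Choose $j\in\tau(S)\setminus\tau(S\cup k)$, and put $E=E^S$ and $F=E^{S\cup k}$.
Then $j\notin S\cup k$ and
\[
g_j(E)<0<g_j(F).
\]
In the face $P_B$, where now $B=S\cup\{j,k\}$, each of $E$ and $F$ has exactly
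one unstable direction and one outgoing trajectory. The trajectory leaving $E$
has support $S\cup k$, so it tends to $F$. The whole unstable manifold of $E$
and the whole stable manifold of $F$ lie in the hyperplane $q_j=0$. They meet
and are not transversal, so (b) fails.

To disprove (a) we use a modulus of the kind found by Palis \cite{Palis}. Take a
point $x$ near $E$ with support $S\cup j$. It tends to $E$. Take $y$ on the
trajectory from $E$ to $F$, and $z$ on the trajectory leaving $F$ in $P_B$, so
that $z_j>0$. Let $x^\nu\to x$ have support $B$. By the Hartman--Grobman theorem
there are times $s_\nu,t_\nu\to\infty$ with
\[
\phi_{s_\nu}x^\nu\to y,\qquad\phi_{s_\nu+t_\nu}x^\nu\to z .
\]
Moreover, during $[0,s_\nu]$ the time spent outside any given neighbourhood of
$E$ is bounded in $\nu$. The same holds for $[s_\nu,s_\nu+t_\nu]$ and $F$.
Integrating $(\log q_j)^{\displaystyle\cdot}=g_j$ gives
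\[
\log(z_j/x_j)+o(1)=s_\nu\,(g_j(E)+o(1))+t_\nu\,(g_j(F)+o(1)).
\]
Therefore $t_\nu/s_\nu\to-g_j(E)/g_j(F)$.

Replace $g_j$ by $g_j+c\chi$, where $c$ is small and the bump function $\chi$
equals $1$ near $E$ and $F$. The flow on $q_j=0$ does not change. The
construction therefore applies to the new system, and the limit becomes
\[
\rho(c)=-\frac{g_j(E)+c}{g_j(F)+c}.
\]
Suppose that $H$ conjugates the new system to the old one, with permutation
$\pi$. Choose $x$ in the neighbourhood where time is preserved. The trajectories
of $Hx^\nu$ pass near $HE$ and $HF$ with the same times $s_\nu,t_\nu$. The
coordinate $\pi(j)$ is positive at $Hx$ and $Hz$, and zero at $HE$ and $HF$. The
same integration gives $\rho(c)=-g_{\pi(j)}(HE)/g_{\pi(j)}(HF)$. The right side
has finitely many possible values, while $\rho$ is strictly monotone. Hence (a)
fails.

This case occurs already for three differentiated products. Take
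\[
g_1=4-2q_1-q_2,\qquad g_2=4-q_1-2q_2-q_3,\qquad g_3=\tfrac32-q_2-2q_3 .
\]
By Lemma~\ref{l:lyap} the system is convergent, and a direct check shows that
its critical points are hyperbolic. However $g_3(E^{\{2\}})=-1/2$ and
$g_3(E^{\{1,2\}})=1/6$. Firm 1 rescues firm 3 by weakening firm 2.

\subsection{The regular case}\label{s:regular}

Let $g$ be regular. The classification will require perturbations that are not
$C^1$-small, so we allow a wider class.

For each closed $K$ choose a relatively open ball $O_K\subset P$ centred at
$E^K$. Take the balls so small that their closures are disjoint, lie in
$\{Q<R\}$, and on $\overline O_K$
\[
q_i>0\ \ (i\in S(K)),\qquad g_j<0\ \ (j\in K\setminus S(K)),\qquad
g_j>0\ \ (j\notin K).
\]
Hyperbolic sinks persist under perturbation, so we can also arrange the
following. Every vector field on $P_{S(K)}\cap\overline O_K$ that is
sufficiently $C^1$-close to $X$ has a hyperbolic sink in $O_K$, and no other
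complete trajectory contained in that set.

A system $g'$ that satisfies \eqref{diss} with the same $R$ is an
\emph{$\eta$-perturbation} of $g$ if, for all closed $K$,
\begin{enumerate}
\item[(P1)] $|X'-X|<\eta$ on $\Delta$;
\item[(P2)] for $j\notin S(K)$, the function $g'_j$ has the same strict sign as
$g_j$ on $\overline O_K$;
\item[(P3)] the restrictions of $X'$ and $X$ to $P_{S(K)}\cap\overline O_K$ are
$\eta$-close in $C^1$.
\end{enumerate}
These systems form a convex set which contains a $C^1$-neighbourhood of $g$.

\begin{lem}\label{l:pert}
For small $\eta$, every $\eta$-perturbation of $g$ is regular, has the same
geometry $\tau$, and is Morse--Smale.
\end{lem}

\begin{proof}
We use the fact that the limit set $\Lambda$ of a bounded half-trajectory
contains no proper attractor \cite[Section~5]{Benaim}. Explicitly, if an open
set $O$ meets $\Lambda$ and $\phi_T(\Lambda\cap\overline O)\subset O$ for some
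$T>0$, then $\Lambda\subset O$.

We first show that for small $\eta$ each such limit set of $g'$ lies in one of
the balls. Otherwise there are systems with $X^\nu\to X$ uniformly on $\Delta$,
and limit sets $\Lambda_\nu\subset\Delta$ of them that lie in no ball. Passing
to a subsequence, let $\Lambda_\nu\to\Lambda$ in the Hausdorff metric. By
Gronwall's inequality $\phi_t^\nu\to\phi_t$ uniformly on $\Delta$ for every
$t\ge0$. So $\Lambda$ is compact and forward invariant under $\phi$.

Let $K$ be maximal among the sets $\tau(\supp q)$, $q\in\Lambda$. Then
$E^K\in\Lambda$. If $q\in\Lambda\cap\overline O_K$, then
$\supp q\supseteq S(K)$, and \eqref{mono} and maximality give
$\tau(\supp q)=K$. Thus $\Lambda\cap\overline O_K$ is a compact subset of the
basin of the sink $E^K$ in $P_K$. Hence
$\phi_T(\Lambda\cap\overline O_K)\subset O_K$ for some $T>0$. For large $\nu$
the set $\Lambda_\nu$ meets $O_K$, and
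$\phi^\nu_T(\Lambda_\nu\cap\overline O_K)\subset O_K$. So
$\Lambda_\nu\subset O_K$, a contradiction.

By (P2), a complete trajectory of $g'$ in $O_K$ has $q_j=0$ for $j\notin S(K)$,
since otherwise $q_j$ would be unbounded. By (P3) it is a critical point
$E'^K$. This point is hyperbolic, with support $S(K)$ and stable space $\R^K$.
So every bounded half-trajectory tends to one of the points $E'^K$. If a
trajectory with support $A$ tends to $E'^K$ as $t\to\infty$, then
$S(K)\subseteq A\subseteq K$, that is, $K=\tau(A)$. Hence $g'$ is regular with
geometry $\tau$.

Finally, let a trajectory with support $A$ run from $E'^K$ to $E'^L$. Then
$S(K)\subseteq A$, so
\begin{equation}\label{order}
K\subseteq\tau(A)=L .
\end{equation}
Near $E'^K$ the tangent spaces of its unstable manifold are complementary to
$\R^K$. The stable manifold of $E'^L$ is open in $\R^L\supseteq\R^K$. The two
manifolds are therefore transversal at points of the trajectory near $E'^K$,
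and the flow carries this to all its points.
\end{proof}

Taking $g'=g$ proves that (c) implies (b).

\subsection{A general result regarding conjugacies}\label{s:conj}

We need a form of the Palis--Smale stability theorem \cite{PS} which preserves
time and symmetries; see \cite{Field} for the equivariant theory. We prove it
here, combining Robbin's use of a right inverse \cite{Robbin} with Moser's path
method \cite{Moser}. The right inverse is the least squares one, as in
\cite{WHB}.

\begin{lem}\label{l:path}
Let $M$ be the unit sphere in $\R^d$ and $G$ a group of orthogonal maps. Let
$Z_s=(1-s)Z_0+sZ_1$, $0\le s\le1$, be smooth $G$-equivariant vector fields on
$M$. Suppose that for every $s$ the zeros are hyperbolic, each trajectory tends
to a zero in both directions of time, and stable and unstable manifolds are
transversal. Then a $G$-equivariant homeomorphism $h$ of $M$ conjugates the flow
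of $Z_0$ to that of $Z_1$, preserving time. It fixes their common zeros.
\end{lem}

\begin{proof}
Extend $Z_s$ to the shell $1/2\le|z|\le3/2$ as a product, with radial equation
$\dot r=1-r$. Cut it off radially outside the shell. This gives smooth,
compactly supported, equivariant fields on $\R^d$. The zeros on $M$ remain
hyperbolic, and transversality along $M$ is kept. A complete trajectory
contained in the shell lies on $M$.

Let $C_b$ be the space of bounded continuous functions on $\R$, and $C_b^1$ the
space of those with derivative in $C_b$. For $\gamma\in C_b^1(\R,\R^d)$ put
$J(t)=DZ_s(\gamma(t))$ and
\[
\mathcal L_{s,\gamma}(v,\psi)=(\dot v-Jv,\ \dot\psi+J^T\psi+v),\qquad
\mathcal L_{s,\gamma}:C_b^1(\R,\R^{2d})\to C_b(\R,\R^{2d}).
\]
Let $\mathcal T$ be the set of pairs $(s,\gamma)$ such that $\gamma$ is a
solution of $Z_s$ on $M$.

\emph{Step 1: on $\mathcal T$ the operator is invertible.} We use Palmer's
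theorem \cite{Palmer}. If a continuous matrix function $\mathcal A(t)$ has
hyperbolic limits at $\pm\infty$ with equal unstable dimensions, then
$d/dt-\mathcal A:C^1_b\to C_b$ is Fredholm of index zero, and the elements of
its kernel tend to zero at $\pm\infty$. In our case the limits are block
triangular, with diagonal blocks $J(\pm\infty)$ and $-J(\pm\infty)^T$. Both are
hyperbolic with unstable dimension $d$.

Let $(v,\psi)$ lie in the kernel. Then
$\frac{d}{dt}\langle\psi,v\rangle=-|v|^2$, and integration over $\R$ gives
$v=0$. Consequently $\langle\psi,u\rangle$ is constant for every solution of
$\dot u=Ju$. It vanishes if $u$ decays at $+\infty$ or at $-\infty$. By
transversality such solutions span all solutions, so $\psi=0$.

\emph{Step 2: the inverses are uniformly bounded on $\mathcal T$.} It is enough
to bound the supremum norm, because the equation then bounds the derivative.
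Suppose that $\|(v_\nu,\psi_\nu)\|_\infty=1$ and
$\mathcal L_{s_\nu,\gamma_\nu}(v_\nu,\psi_\nu)\to0$. Shift time so that
$|(v_\nu,\psi_\nu)(0)|\ge1/2$. By the Arzel\`a--Ascoli theorem a subsequence of
$(s_\nu,\gamma_\nu,v_\nu,\psi_\nu)$ converges locally uniformly. The limit is a
non-zero element of the kernel at a point of $\mathcal T$, contrary to Step~1.

\emph{Step 3: transport of trajectories.} On the open set where
$\mathcal L_{s,\gamma}$ is invertible, define $Y(s,\gamma)=v$ by
\begin{equation}\label{Y}
\mathcal L_{s,\gamma}(v,\psi)=\bigl((Z_1-Z_0)\circ\gamma,\ 0\bigr).
\end{equation}
The fields have bounded derivatives of all orders, so $Y$ is locally Lipschitz.
Consider the differential equation
\begin{equation}\label{ode}
\frac{d\gamma_s}{ds}=Y(s,\gamma_s)
\end{equation}
in the Banach space $C_b^1$. By the first component of \eqref{Y}, the function
$\dot\gamma_s-Z_s\circ\gamma_s$ does not depend on $s$. Thus a solution of
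\eqref{ode} that starts in $\mathcal T$ consists of complete trajectories. The
number $\sup_t\bigl||\gamma_s(t)|-1\bigr|$ is continuous in $s$ and is either
zero or greater than $1/2$. Hence the solution stays in $\mathcal T$.

The set $\mathcal T$ is closed, and $Y$ is bounded on it by Step~2. So the
solution through any point of $\mathcal T$ exists on all of $[0,1]$. It follows
that $h:\gamma_0(0)\mapsto\gamma_1(0)$ is a bijection of $M$. The map $Y$
commutes with time shifts and with $G$. By uniqueness, $h$ conjugates the flows
and commutes with $G$. At a common zero we have $Y=0$, so $h$ fixes it.

\emph{Step 4: continuity.} Let $z_\nu\to z$, and let $\gamma_s^\nu$ be the
solutions of \eqref{ode} in $\mathcal T$ with $\gamma^\nu_0(0)=z_\nu$. The
functions $\gamma_s^\nu(t)$ are uniformly Lipschitz in $(s,t)$. Let
$\gamma_s(t)$ be a locally uniform limit of a subsequence. Then
$(s,\gamma_s)\in\mathcal T$ and $\gamma_0(0)=z$.

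For fixed $s$ the solutions of \eqref{Y} for $\gamma^\nu_s$ are bounded in
$C_b^1$. Each of their locally uniform limits solves \eqref{Y} for $\gamma_s$.
By Step~1 it follows that $Y(s,\gamma_s^\nu)\to Y(s,\gamma_s)$ pointwise.
Dominated convergence gives
\[
\gamma_s(t)=\gamma_0(t)+\int_0^sY(r,\gamma_r)(t)\,dr .
\]
The curve $s\mapsto\gamma_s$ is Lipschitz in $C_b$, and hence in $C_b^1$ because
$\dot\gamma_s=Z_s\circ\gamma_s$. So it solves \eqref{ode}, and
$\gamma_1(0)=h(z)$. Therefore $h(z_\nu)\to h(z)$. A continuous bijection of $M$
is a homeomorphism.
\end{proof}

\begin{lem}\label{l:conj}
A regular system is conjugate to all its $\eta$-perturbations, for small $\eta$.
\end{lem}

\begin{proof}
We may assume \eqref{far} for both $g$ and its perturbation $g'$. All systems
$g^s=(1-s)g+sg'$ are $\eta$-perturbations, so Lemma~\ref{l:pert} applies to
them. The substitution $q_i=x_i^2$ gives
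\[
\dot x_i=\tfrac12x_i\,g_i^s(x_1^2,\dots,x_n^2),\qquad x\in\R^n .
\]
Far from the origin this is $\dot x=-x/2$. In the chart $y=x/|x|^2$ it becomes
$\dot y=y/2$. By stereographic projection we get smooth fields $Z_s$ on the
$n$-sphere, with a source at $\infty$. They commute with the group $G$ of sign
changes of the $x_i$.

The other zeros lie over the critical points of $g^s$. Their eigenvalues are the
same, except that those equal to $g^s_j$, for absent firms $j$, are halved. So
they are hyperbolic, with the same stable spaces $\R^K$. Every trajectory
converges in both directions. Transversality is trivial for trajectories leaving
$\infty$. For the others it follows from \eqref{order} as before.

Lemma~\ref{l:path} gives an equivariant conjugacy that fixes $\infty$. It
preserves each hyperplane $x_i=0$, which is the fixed set of a reflection. Hence
it descends to a conjugacy of $P=\R^n/G$ that preserves supports.
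\end{proof}

Thus (c) implies (a), and Theorem~\ref{t:stab} is proved.

\section{Classification of the phase portraits}

\begin{thm}\label{t:class}
For two convergent, structurally stable systems of $n$ firms the following
conditions are equivalent:
\begin{enumerate}
\item[(a)] they are conjugate;
\item[(b)] they are equivalent;
\item[(c)] their convex geometries are isomorphic.
\end{enumerate}
Every convex geometry on $N$ is the geometry of a convergent, structurally
stable system $g=\nabla\Phi$, with $\Phi$ smooth and strongly concave.
\end{thm}

By Theorem~\ref{t:stab} the systems in question are the regular ones. Clearly
(a) implies (b). To prove that (c) implies (a), we first deform each system so
that its flow is a product near every face $P_K$ with $K$ closed. We then build
the conjugacy one face at a time.

\subsection{A normal form}

Relabel the firms so that the two systems have the same $\tau$. By
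Section~\ref{s:compare} we may assume that both equal $(-1,\dots,-1)$ for
$Q\ge R_1$, and we take $R=2nR_1$. The construction below is applied to both,
with the same small $\varepsilon>0$.

Fix a smooth function $\sigma:\R\to[0,1]$ with $\sigma(r)=0$ for
$r\le\varepsilon$ and $\sigma(r)=1$ for $r\ge2\varepsilon$. Put
$\hat q_i=\sigma(q_i)q_i$ and
\begin{align}
\theta_j(q)&=\sum_{A:\ j\in\tau(A)}\ \prod_{i\in A}\sigma(q_i)
\prod_{i\notin A}\bigl(1-\sigma(q_i)\bigr),\label{theta}\\
\tilde g_j(q)&=\theta_j(q)\,g_j(\hat q)+1-\theta_j(q).\notag
\end{align}
Thus $\theta_j$ is the probability that $j\in\tau(A)$, when the random set $A$
contains each $i$ independently with probability $\sigma(q_i)$. In particular
$\theta_j=1$ if $q_j\ge2\varepsilon$.

\emph{Behaviour at infinity.} Let $W=\{q\in P:\max_iq_i>R_1\}$. On $W$ we have
$\tilde g_j=1-2\theta_j$, which is the same for both systems. Also
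$\tilde g_i=-1$ when $q_i>R_1$. Hence $W$ is backward invariant, and
$\dot Q\le-R_1+2n\varepsilon<0$ on it. So \eqref{diss} holds. Since $\tilde g$
is bounded, its flow is complete.

\emph{The system $\tilde g$ is conjugate to $g$.} We check that it is an
$\eta$-perturbation when $\varepsilon$ is small. If $q_j\ge2\varepsilon$, then
$\tilde g_j(q)=g_j(\hat q)=g_j(q)+O(\varepsilon)$. If $q_j<2\varepsilon$, both
$q_j\tilde g_j$ and $q_jg_j$ are $O(\varepsilon)$. This gives (P1). On
$\overline O_K$ the random set contains $S(K)$, so $\theta_j=1$ for all
$j\in K$. For $j\in K\setminus S(K)$ we get $\tilde g_j=g_j(\hat q)<0$. For
$j\notin K$, the value $\tilde g_j$ lies between the positive numbers
$g_j(\hat q)$ and $1$. This gives (P2). On $P_{S(K)}\cap\overline O_K$ the two
fields coincide, which gives (P3). By Lemmas~\ref{l:pert} and~\ref{l:conj},
$\tilde g$ is Morse--Smale, has geometry $\tau$, and is conjugate to $g$. Its
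critical points are those of $g$.

\emph{Product structure.} For closed $K$ let
\[
U_K=\{q\in P:\ q_j<\varepsilon\text{ for all }j\notin K\}.
\]
On $U_K$ the random set, and therefore its closure, is contained in $K$. Hence
$\tilde g_j=1$ for $j\notin K$, and $\tilde g(q)=\tilde g(q_K)$. So $U_K$ is
backward invariant, and the flow of $\tilde g$ satisfies
\begin{equation}\label{product}
\phi_{-t}(q)=\phi_{-t}(q_K)+\mathrm e^{-t}q_{N\setminus K},
\qquad q\in U_K,\ t\ge0 .
\end{equation}
Note also that $U_K\cap U_{K'}=U_{K\cap K'}$.

\subsection{Construction of the conjugacy}

Let $\phi,\phi'$ be the flows of the two normal forms, with critical points
$E^K,E'^K$. For every closed $L$ we construct a homeomorphism $h_L$ of $P_L$
such that
\begin{enumerate}
\item[(i)] $h_L$ preserves supports, and $h_L\phi_t=\phi'_th_L$ for all $t$;
\item[(ii)] $h_L$ is the identity on $W\cap P_L$;
\item[(iii)] $h_L(q)=h_K(q_K)+q_{L\setminus K}$ on $U_K\cap P_L$, for every
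closed $K\subseteq L$.
\end{enumerate}
Then $h_N$ is the required conjugacy.

We use induction on $|L|$. Put
\[
U=P_L\cap\Bigl(W\cup\bigcup_{K\subsetneq L,\ K\text{ closed}}U_K\Bigr).
\]
For the least closed set the union over $K$ is empty, and the argument below
starts the induction. Conditions (ii) and (iii) prescribe $h_L$ on each piece of
$U$. These prescriptions agree. On $W\cap U_K$ we have $q_K\in W$, so both give
the identity. On $U_K\cap U_{K'}$, property (iii) of $h_K$ and $h_{K'}$ shows
that both give $h_{K\cap K'}(q_{K\cap K'})+q_{L\setminus(K\cap K')}$.

Each prescription is a homeomorphism of its relatively open piece onto itself,
and the inverses agree for the same reason. We obtain a homeomorphism $h$ of $U$
that preserves supports. The set $U$ is backward invariant for both flows. By
\eqref{product}, and because the fields coincide on $W$, we have
$h\phi_{-t}=\phi'_{-t}h$ on $U$ for $t\ge0$.

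The points $E^L$ and $E'^L$ are not in $U$. Indeed, $W$ contains no critical
point, no closed $K\subsetneq L$ contains $S(L)$, and their coordinates in
$S(L)$ exceed $2\varepsilon$. Every point of $P_L$ other than $E^L$ enters $U$
under $\phi_{-t}$. For if it never enters $W$, it tends to a critical point
$E^K$ with $K\subseteq L$. Here $K\ne L$ because $E^L$ is a sink in $P_L$, and
$U_K$ is a neighbourhood of $E^K$. The same holds for $\phi'$. Therefore
\[
h_L(q)=\phi'_t\,h\,\phi_{-t}(q)\qquad(t\text{ large})
\]
is well defined. It is a homeomorphism of $P_L\setminus\{E^L\}$ onto
$P_L\setminus\{E'^L\}$, with inverse $\phi_th^{-1}\phi'_{-t}$. It extends $h$,
preserves supports and conjugates the flows.

Since $h_L$ is the identity on $W$, it maps the compact cube $P_L\setminus W$
with $E^L$ removed homeomorphically onto the same cube with $E'^L$ removed.
Setting $h_L(E^L)=E'^L$ extends it to a homeomorphism of the one-point
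compactifications. Both points have support $S(L)$. This completes the
induction, so (c) implies (a).

\subsection{Recovering the geometry from the portrait}

In a regular system there is a trajectory from $E^K$ to a different point $E^L$
exactly when $K\subsetneq L$; compare \cite{AKLS} for the Lotka--Volterra case.
Necessity is \eqref{order}. For sufficiency put $A=S(K)\cup(L\setminus K)$, so
that $\tau(A)=L$. In $\R^A$ the local unstable manifold of $E^K$ is a graph over
the coordinates in $L\setminus K$. It therefore contains points of $P$ with
support $A$, and these tend to $E^L$.

An equivalence thus induces an isomorphism between the families of closed sets,
ordered by inclusion. This order determines the geometry. The maximal closed
proper subsets of a closed set $K$ are the sets $K\setminus\{i\}$, $i\in S(K)$.
So the closed sets with exactly one such subset are the sets $K_j=\tau(\{j\})$,
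$j\notin\tau(\emptyset)$. They are distinct, because $S(K_j)=\{j\}$ by
\eqref{entry}. For closed $K$ we have $j\in K$ if and only if $K_j\subseteq K$.
The remaining firms lie in every closed set, and their number is determined by
$n$. Hence (b) implies (c).

\subsection{Markets with a prescribed geometry}

Let $\tau$ be any convex geometry, and put $\delta=1/(2n)$. We use a minimum of
concave functions, in the manner of Afriat \cite{Afriat}. For closed $K$ let
$z^K$ be the indicator vector of $S(K)$. Let $v^K$ have coordinates $0$ on
$S(K)$, $-\delta$ on $K\setminus S(K)$, and $n+1$ outside $K$. Put
\[
\Phi_K(q)=|K|+\langle v^K,q-z^K\rangle-\tfrac\delta2|q-z^K|^2 .
\]
For closed $L\ne K$ we have
\[
\Phi_K(z^L)\ge|K|+(n+1)\,|S(L)\setminus K|-\tfrac34>|L|=\Phi_L(z^L).
\]
Indeed, either $S(L)\not\subseteq K$, or $L\subsetneq K$ and $|K|\ge|L|+1$. So
$\min_K\Phi_K=\Phi_L$ near $z^L$.

The function $\min_K\Phi_K+\frac\delta2|q|^2$ is concave and piecewise affine.
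Convolve it with a smooth, even probability density of small support, and
subtract $\frac\delta2|q|^2$ again. The result $\Phi$ is smooth, has Hessian at
most $-\delta I$, and satisfies $\nabla\Phi(z^K)=v^K$. Also
$\nabla\Phi=-\delta q+O(1)$, which gives \eqref{diss}.

The point $z^{\tau(A)}$ solves \eqref{kkt} for $m=\nabla\Phi$. By
Lemma~\ref{l:lyap} the system $g=\nabla\Phi$ is convergent, with hyperbolic
critical points $E^A=z^{\tau(A)}$. Its closure operator is $\tau$, so it is
regular. This proves Theorem~\ref{t:class}.

\section{The case of a homogeneous product}

\subsection{Firms with convex cost functions}

Write $Q_A$ for the total output at $E^A$.

\begin{thm}\label{t:cournot}
Consider a Cournot system \eqref{cournot}.
\begin{enumerate}
\item[(a)] If it is convergent, it is structurally stable if and only if its
critical points are hyperbolic. In that case it is conjugate to a system
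\begin{equation}\label{tri}
\dot y_j=y_j\bigl(u_j(y_1,\dots,y_{j-1})-y_j\bigr),\qquad j\in N,
\end{equation}
with rational $u_j$, which is solvable by quadratures. If moreover $S(N)=N$,
one can take all $u_j=1$.
\item[(b)] Suppose that $Q|p''(Q)|<2|p'(Q)|$ on $[0,R]$. Then the system is
convergent at all speeds $\alpha_i>0$. It is structurally stable if and only if
$p(Q_A)\ne C_j'(0)$ for all $A$ and $j\notin A$. In that case its conjugacy
class does not depend on the speeds.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let the critical points be hyperbolic. We prove \eqref{mono} by the
classical reduction to total output \cite{SY}. For fixed $Q\ge0$ the function
$r\mapsto p(Q)+rp'(Q)-C_i'(r)$ strictly decreases to $-\infty$. Let $r_i(Q)$ be
its zero if $p(Q)>C_i'(0)$, and let $r_i(Q)=0$ otherwise. The functions $r_i$
are continuous. Solutions of \eqref{kkt} correspond to roots of
\begin{equation}\label{agg}
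\sum_{i\in A}r_i(Q)-Q=0 .
\end{equation}
A solution of \eqref{kkt} with support $S$ is $E^S$ and satisfies
$S\subseteq A\subseteq\tau(S)$. By \eqref{star} it equals $E^A$. So $Q_A$ is the
only root.

If $A\subseteq B$, the left side of \eqref{agg} for $B$ is non-negative at $Q_A$
and negative at $R$. Hence $Q_B\ge Q_A$. Since
\begin{equation}\label{price}
\tau(A)=A\cup\{j:p(Q_A)\le C_j'(0)\}
\end{equation}
and $p$ decreases, \eqref{mono} follows. Theorem~\ref{t:stab} gives the first
assertion.

Number the firms so that $C_1'(0)\le\dots\le C_n'(0)$, and write
$A_{<j}=\{i\in A:i<j\}$. If $j\in\tau(A)\setminus A$, then $r_i(Q_A)=0$ for
$i\ge j$. So $S(A)\subseteq A_{<j}$ and $j\in\tau(A_{<j})$. Together with
\eqref{entry} and \eqref{mono} this shows that, for $j\in A$,
\[
j\notin S(A)\iff j\in\tau(A_{<j}).
\]
It follows that $S(A)_{<j}=S(A_{<j})$, and this set has closure $\tau(A_{<j})$.

Define $\theta_j$ by \eqref{theta}, now with $\sigma(r)=2r/(1+r)$, and put
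\[
u_j=1-2\theta_j(y_1,\dots,y_{j-1},0,\dots,0).
\]
These functions are bounded on $P$, so \eqref{tri} satisfies \eqref{diss}. At
the indicator vector of $B\subseteq\{1,\dots,j-1\}$, the value of $u_j$ is $-1$
if $j\in\tau(B)$ and $1$ otherwise.

Consider a trajectory of \eqref{tri} with support $A$. Suppose that its first
$j-1$ coordinates tend to the indicator of $S(A)_{<j}$. Then $u_j\to1$ and
$y_j\to1$ if $j\in S(A)$, while $u_j\to-1$ and $y_j\to0$ if
$j\in A\setminus S(A)$. By induction, \eqref{tri} is convergent with the same
survivors. Its Jacobians at the critical points are triangular with diagonal
entries $\pm1$. So it is regular with geometry $\tau$, and
Theorem~\ref{t:class} applies.

Each equation in \eqref{tri} is linear in $1/y_j$ once the earlier ones are
solved. If $S(N)=N$, then \eqref{subst} gives $S(A)=A=\tau(A)$ for all $A$, and
$u_j=1$.

(b) For $\xi\in\R^n$ put $\Sigma=\sum_i\xi_i$. Since
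$|\langle q,\xi\rangle|\le Q|\xi|$,
\begin{align*}
-\langle\xi,Dm\,\xi\rangle
&=|p'|(|\xi|^2+\Sigma^2)-p''\Sigma\langle q,\xi\rangle+\sum_iC_i''\xi_i^2\\
&\ge\bigl(|p'|-\tfrac12Q|p''|\bigr)(|\xi|^2+\Sigma^2).
\end{align*}
Lemma~\ref{l:lyap} gives convergence and the stated condition for hyperbolicity.
The equations \eqref{kkt} do not involve the speeds, so neither does $\tau$. Now
apply (a) and Theorem~\ref{t:class}.
\end{proof}

\subsection{Three firms with linear or quadratic cost}

Part (b) applies to \eqref{lin}, for every $n$. Here
$r_i(Q)=(w_i/b)(a_i-bQ)_+$, where $x_+=\max(x,0)$. The left side of \eqref{agg}
is strictly decreasing. Evaluating it at $Q=a_j/b$, we see that $bQ_A-a_j$ has
the sign of
\begin{equation}\label{D}
D_j(A)=\sum_{i\in A}w_i(a_i-a_j)_+-a_j .
\end{equation}
Therefore \eqref{lin} is structurally stable exactly when $D_j(A)\ne0$ for all
$j\notin A$, and then
\[
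\tau(A)=A\cup\{j:D_j(A)>0\}.
\]
This condition holds on an open dense set of parameters. Indeed, subtracting a
small constant from all $a_i$ adds that constant to all $D_j(A)$.

For three firms with $a_1\ge a_2\ge a_3$ put
\[
x=w_1\Bigl(\frac{a_1}{a_2}-1\Bigr),\qquad
y_1=w_1\Bigl(\frac{a_1}{a_3}-1\Bigr),\qquad
y_2=w_2\Bigl(\frac{a_2}{a_3}-1\Bigr).
\]

\begin{thm}\label{t:three}
For $n=3$ the system \eqref{lin} is structurally stable if and only if none of
$x,y_1,y_2,y_1+y_2$ equals $1$. Up to conjugacy there are exactly six
structurally stable portraits:
\begin{center}\normalfont\small
\begin{tabular}{lccc}
\hline
conditions & critical points & final market & $(a_1,a_2,a_3)$\\
\hline
$y_1+y_2<1$ & 8 & triopoly & $(1,1,1)$\\
$y_1,y_2<1<y_1+y_2$ & 7 & duopoly & $(7,7,4)$\\
$x<1$, exactly one $y_i>1$ & 6 & duopoly & $(5,3,2)$\\
$x<1$, both $y_i>1$ & 5 & duopoly & $(3,3,1)$\\
$x>1$, $y_2<1$ & 5 & monopoly & $(3,1,1)$\\
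$x>1$, $y_2>1$ & 4 & monopoly & $(9,3,1)$\\
\hline
\end{tabular}
\end{center}
The last column gives examples with linear costs.
\end{thm}

\begin{proof}
By \eqref{D}, firm 1 can always enter. Firm 2 cannot enter against $A$ exactly
when $1\in A$ and $x>1$. Firm 3 cannot enter against $A\subseteq\{1,2\}$ exactly
when $\sum_{i\in A}y_i>1$. Since $x\le y_1$, the rows exhaust all cases. Each
row determines $\tau$, except that the third contains two geometries which
differ by exchanging firms 1 and 2. Different rows have different pairs
consisting of the number of closed sets and $|S(N)|$. Now apply
Theorem~\ref{t:class}.
\end{proof}

\subsection{The number of portraits in $n$ dimensions}

\begin{thm}\label{t:count}
As $n\to\infty$, the number of conjugacy classes of structurally stable systems
\eqref{lin} is $2^{(2+o(1))n^2}$. If all costs are linear it is
$2^{(1+o(1))n^2}$.
\end{thm}

\begin{proof}
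We count the sign patterns of \eqref{D}. Relabelling changes the count by a
factor of at most $n!=2^{o(n^2)}$.

For the upper bound assume $a_1\ge\dots\ge a_n$. The $D_j(A)$ are then $2^n-1$
polynomials of degree at most two in $2n$ variables, or in $n$ variables if all
$w_i=1$. By Warren's theorem \cite{Warren}, $M\ge\nu$ polynomials of degree at
most $d$ in $\nu$ variables have at most $(4\mathrm e\,dM/\nu)^\nu$ sign
patterns without zeros. This gives both upper bounds.

For the lower bound put $k=n-2$ and $l=\lfloor k/2\rfloor$. We claim that, for
$l'\in\{l,l+1\}$, the sums
\begin{equation}\label{slice}
\sum_{i\in A}\xi_i,\qquad A\subseteq\{1,\dots,k\},\quad|A|=l',
\end{equation}
have at least $2^{(1-o(1))k^2}$ sign patterns without zeros as $\xi$ ranges over
$\R^k$. We adapt Zuev's argument for threshold functions \cite{Zuev}.

Let $u=\lceil k^{2/3}\rceil$ and $r=k-u$. Call $z\in\{\pm1\}^r$ balanced if its
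number of positive entries lies in $[l'-u,l']$. By Hoeffding's inequality a
random $z$ is unbalanced with probability $o(1/k)$. The set of positive entries
of a balanced $z$ can be completed, using the last $u$ indices, to a set $A$ of
size $l'$. For $\zeta\in\R^r$, extended by zeros to $\R^k$, put
$\xi_i=2\zeta_i-\frac1{l'}\sum_j\zeta_j$. Then
$\sum_{i\in A}\xi_i=\langle\zeta,z\rangle$. So the number of patterns is at
least the number of regions cut out by the hyperplanes $z^\perp$ with $z$
balanced. A real arrangement has at least as many regions as intersection
subspaces \cite{Zas}. It remains to count the subspaces spanned by balanced
vectors.

Fix $0<\kappa<1$ and put $s=\lfloor\kappa r\rfloor$. By Odlyzko's theorem
\cite{Odl}, with probability tending to one, the span of $s$ independent uniform
vectors from $\{\pm1\}^r$ contains no sign vectors other than these and their
negatives. So for large $k$ at least half of the $2^{rs}$ tuples are balanced
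and have this property. A subspace arises from at most $(2s)^s$ such tuples.
This gives $2^{(\kappa-o(1))k^2}$ subspaces, and letting $\kappa\to1$ proves the
claim.

Now take arbitrary $\xi,\xi'\in\R^k$ and scale them to be very small. Put
$\lambda=1+1/(2l)$, $a_{n-1}=\lambda$, $a_n=1$, $w_{n-1}=w_n=1$, and for
$i\le k$
\[
x_i=\frac{1+\xi_i}{l+1},\qquad y_i=\frac{1+\xi_i'}{l},\qquad
w_i=\frac{y_i-\lambda x_i}{\lambda-1},\qquad a_i=1+\frac{y_i}{w_i}.
\]
Each $w_i$ is close to $1/(l+1)$, so these parameters are admissible. They
satisfy $w_i(a_i-a_{n-1})=\lambda x_i$ and $w_i(a_i-a_n)=y_i$. Hence
$D_{n-1}(A)$ has the sign of $\sum_{i\in A}\xi_i$ when $|A|=l+1$, and $D_n(A)$
has the sign of $\sum_{i\in A}\xi'_i$ when $|A|=l$. A small common shift of the
$a_i$ makes all the other $D_j(A)$ non-zero. The two patterns \eqref{slice} can
be chosen independently, which gives $2^{(2-o(1))n^2}$ geometries.

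For linear costs take $a_{n-1}=a_n=1$ and $a_i=1+y_i$. The signs of $D_n(A)$
alone then give $2^{(1-o(1))n^2}$ geometries.
\end{proof}

\section{Conclusions}

For smooth convergent systems satisfying \eqref{diss} we have established the
following.
\begin{itemize}
\item Structural stability, the Morse--Smale property, and hyperbolicity
together with substitutability are the same condition.
\item A structurally stable portrait is determined by the list of which groups
of firms keep out which entrants. The possible lists are exactly the convex
geometries.
\item In a Cournot system \eqref{cournot} hyperbolicity suffices. If in addition
all firms are active at the equilibrium, the market is conjugate to $n$
independent monopolies.
\item The model \eqref{lin} is generically structurally stable. Its portrait is
then read from the signs of \eqref{D} and does not depend on the speeds of
adjustment.
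\end{itemize}

We have not classified systems with non-hyperbolic critical points. The
necessity of substitutability uses conjugacies, and we do not claim it for
stability under mere equivalence of trajectories. For convergent Cournot systems
the two notions of stability agree, by Section~\ref{s:nonhyp} and
Theorem~\ref{t:cournot}. Finally, the change of variables leading to
\eqref{tri} is only a homeomorphism, so it does not produce Darboux first
integrals.

\end{document}
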